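# The Price of Rich Observations in Separable Block MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du et al. (2019) explore a block MDP with $M$ latent states per level, $K$ actions, horizon $H$, separability margin $\gamma$ and reachability $\mu_0$ by learning to decode its states. Their algorithm pays $\tilde O\big(M^4K^4H^2/(\epsilon\gamma^2\mu_0^3)\big)$ episodes per unit of log-cardinality of the decoder class. We show that for small $\epsilon$ and $K\le H^2$ this price can be lowered to $M\sqrt K H^2/(\epsilon\gamma\sqrt{\mu_0})$ and, up to logarithmic factors, no further. At moderate accuracy the optimal price has $K$ in place of $\sqrt K$, and separability stops helping once $\epsilon$ exceeds $\gamma\sqrt{\mu_0}$. We also show that decoding every state accurately is polynomially more expensive than exploring, so an optimal algorithm must leave some states poorly decoded.

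## 1 Introduction

We study how many episodes it takes to explore an environment whose few latent states are seen only through rich observations. The learner is given a class $\mathcal F$ of candidate decoders. When observations are complex, $L=\log|\mathcal F|$ dwarfs every latent quantity, and the cost of learning is governed by the factor that multiplies $L$.

Algorithms for general block MDPs multiply $L$ by $1/\epsilon^2$ or more (Jiang et al., 2017; Misra et al., 2020; Zhang et al., 2022; Mhammedi et al., 2023). The PCID algorithm of Du et al. (2019) multiplies it by only $1/\epsilon$. It assumes that distinct states have distinguishable distributions of predecessors, and it pays a large polynomial in the remaining parameters. Du et al. argue informally that their approach needs some inverse dependence on the margin and on reachability, and they leave the right dependence open.

In this work, we determine it. The two parameters act through one *effective margin*, $\Delta=\gamma\sqrt{\mu_0}$, and the optimal number of episodes is as follows.

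| Accuracy | Episodes |
|---|---|
| $\Delta\le\epsilon\le\sqrt{\mu_0}$ | $MKH^2L/\epsilon^2$ |
| $H\mu_0\Delta\le\epsilon\le\Delta$ | $MKH^2L/(\epsilon\Delta)$ |
| $\epsilon\le\gamma^3\mu_0^4/(MK)$, with $K\le H^2$ | $M\sqrt K H^2L/(\epsilon\Delta)$ |

For small $\gamma$ and $\mu_0$, each entry is tight up to a factor $O((1+\log_KM)^2)$ and an additive $1/\epsilon^2$ term that does not involve $\mathcal F$. The table rests on two kinds of results.

*Lower bounds:* These hold for adaptive algorithms with unlimited computation, even if they may output exponentially many policies. The same instances show that decoding costs $1/(\gamma^2\mu_0^2)$ where exploring costs $1/(\gamma\sqrt{\mu_0})$. No sharper analysis of PCID's decoding guarantee can therefore reach the optimal rate.

*Matching upper bounds:* These are statistical, and we make no claim of computational efficiency. Between the last two rows of the table, and in the last row when $K>H^2$, a further gap of at most $\sqrt K$ remains.

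The idea behind both is that a context carries two kinds of evidence about its state. Its past gives information $\Delta^2$ per visit in the worst case. Its future gives information $\xi^2$ whenever a decoding mistake costs $\xi$. A mistake thus survives with probability proportional to $1/(\Delta^2+\xi^2)$, and the resulting loss is largest at $\xi=\Delta$. PCID uses only the past. The factor $\sqrt K$ arises because the learner can choose the next action after seeing a context, but not the previous one. Appendix A discusses earlier work in more detail.

## 2 Setting and Task Definition

We write $[n]=\{1,\dots,n\}$ and $U(S)$ for the uniform distribution on $S$. Total variation distance is $\mathrm{TV}$, and $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants. The symbol $\lesssim$ hides a universal constant, and $\tilde O$ hides logarithms of parameters other than $|\mathcal F|$.

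### 2.1 Separable Block MDPs

A *block MDP* (BMDP) has latent levels $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $M$, and a set $\mathcal A$ of $K$ actions. In state $s$ the agent sees the level and a context $x\sim q(\cdot\mid s)$. It picks an action $a$ and moves to a state drawn from $p(\cdot\mid s,a)$ on the next level. A policy $\pi$ maps contexts to actions. We write $\mathbb P^\pi(s)$ for its probability of visiting $s$, and $\mu(s)=\max_\pi\mathbb P^\pi(s)$.

**Assumption 2.1 (Realizability).** The learner knows a finite class $\mathcal F$ of maps from contexts to $[M]$, with $\log|\mathcal F|\le L$. For each level, some $f\in\mathcal F$ is constant on the contexts of each state and takes different values on different states.

**Assumption 2.2 (Reachability).** Every state has $\mu(s)\ge\mu_0$.

**Assumption 2.3 (Separability).** For $t\in\mathcal S_{h+1}$, let the *backward vector* $\mathbf b(t)$ be the distribution on $\mathcal S_h\times\mathcal A$ proportional to $p(t\mid s,a)$. Distinct states on a level satisfy $\|\mathbf b(t)-\mathbf b(t')\|_1\ge\gamma$.

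The learner knows $\mu_0>0$ and $\gamma\in(0,2]$. Du et al. state realizability for a class $\mathcal G$ of embeddings. Rounding its members gives a decoder class that is no larger. Conversely, the embeddings that factor through $\mathcal F$ have log covering number $L+\tilde O(M^2K)$. The two formulations therefore give the same coefficient of $L$.

### 2.2 Solution Concept

**Definition 2.1 (Du et al., 2019).** A set of policies is an *$\epsilon$-policy cover* if for each state $s$ it contains a policy with $\mathbb P^\pi(s)\ge\mu(s)-\epsilon$.

## 3 Lower Bounds

The hard instance offers a long series of chances to stop and gamble. Gambling pays only in certain rare states. Backward vectors separate these states from the common one, but only through a predecessor that is hard to reach.

### 3.1 Construction

Let $k=\lfloor K/2\rfloor$, $m=\lfloor(M-2)/5\rfloor$, $d=\lceil\log_km\rceil$, $B=\lfloor(H-1)/(d+3)\rfloor$ and $\theta=5\gamma\le1/4$. There are also parameters $N\in\mathbb N$, $\rho\le1/4$ and $\xi\le1/8$, and two variants:
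$$\text{(I)}\quad r=k-1,\ \ \rho_0=0;\qquad\qquad\text{(II)}\quad r=1,\ \ \rho_0=4\mu_0 .$$

**Stages.** There are two absorbing chains, *win* and *lose*. Outside *win*, every action not in $[k]$ leads to *lose*. We describe the actions in $[k]$, and all unassigned probability goes to *lose*. Unreachable states are deleted.

The process has $B$ stages. Stage $b$ starts at a root, from which a deterministic $k$-ary tree of depth $d$, with at most $m$ nodes per level, leads to $m$ leaves. At leaf $i$, action 1 leads to a *front door*. The other actions lead to a *side door* with probability $\mu_0$. Both doors open onto *room* $i$. From the front door, action 1 enters the room surely. From the side door, each action enters it with probability $1/k$. States outside the rooms emit their own names.

**Rooms.** A room has one latent state for each *type* $\beta\in\{0,\pm1,\pm2\}$. It emits its name, a tag $x_0$, and a vector $x=(x_1,\dots,x_N)$. Under the *base law*, these $N+1$ entries are independent. The tag is nonzero with probability $\rho_0$, each $x_j$ is nonzero with probability $\rho$, and nonzero entries are uniform on $\{\pm1,\pm2\}$.

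Each stage has a secret $(i_b,z_b,j_b)\in[m]\times[r]\times[N]$. The type of a context is $x_0$, with one exception: in the *planted* room $i_b$, a context with $x_0=0$ has type $x_{j_b}$.

On entry by the front door, the context has the base law. On entry by the side door, the base law is reweighted by $1+\theta\beta$. This weight has mean one and depends only on the type. So the process is a BMDP in which each state of a room emits the base law conditioned on its type.

**Stopping.** In a room, action 1 continues to the next root. Actions $2,\dots,k$ *stop*, and they are split into $r$ nonempty groups. Let $\sigma(0)=0$, $\sigma(\pm1)=-1$ and $\sigma(\pm2)=1$. A stop from group $z$ at type $\beta$ leads to *win* with probability
$$\tfrac12-\xi+2\xi\,\sigma(\beta)\,\mathbf 1\{z=z_b\}.$$
At the root that follows stage $B$, each action in $[k]$ wins with probability $1/2$.

**Decoders.** For each $(i,j)\in[m]\times[N]$, the class $\mathcal F$ contains the decoder that treats room $i$ as planted with coordinate $j$. Thus $|\mathcal F|=mN$, and Assumption 2.1 holds.

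### 3.2 Guarantees

Let $H_*=H/(1+\log_KM)$.

**Theorem 3.1 (Exploration).** Let $M\ge7$, $K\ge4$, $H_*\ge C$, $\gamma,\epsilon\le c$, $\mu_0\le c/H$ and $L\ge C\log\frac{MKH}{\epsilon\gamma\mu_0}$. There is a class $\mathcal F$ with $\log|\mathcal F|\le L$ for which the following holds. Suppose that, in every BMDP satisfying Assumptions 2.1–2.3, an algorithm uses at most $T$ episodes and with probability at least $1/2$ returns an $\epsilon$-policy cover of size at most $e^{L/3}$. Then
$$T\gtrsim\frac{MKH_*^2L}{\epsilon\max\{\epsilon,\Delta\}}\quad\text{if }\epsilon\ge H\mu_0\Delta,\qquad\qquad T\gtrsim\frac{M\sqrt K H_*^2L}{\epsilon\Delta}\quad\text{otherwise.}$$

The proof uses only the policy for the final *win* state. The bound therefore also applies to finding an $\epsilon$-optimal policy for one known terminal reward.

**Theorem 3.2 (Decoding).** In the same setting, suppose the algorithm must instead return a map from contexts to $[M]$ for each level. With probability at least $1/2$, these maps must err with probability at most $\epsilon$ on every state, after a one-to-one naming of the states. Then
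$$T\gtrsim\frac{MKH_*L}{\epsilon\gamma^2\mu_0^2}.$$

The analysis of PCID establishes such a guarantee with error $O(\epsilon/H)$. Any algorithm that does so needs $\Omega\big(MKHH_*L/(\epsilon\gamma^2\mu_0^2)\big)$ episodes. Both theorems are proved in Appendix B.

## 4 Matching Algorithms

Our first algorithm proceeds level by level, as PCID does. It fits the decoders on both sides of a transition together.

> **Algorithm 1.** *Input:* $\kappa,\epsilon,\delta$.
>
> Let $\eta=\kappa/(24MK)$ and $\zeta=\min\{\sqrt{\kappa/M},\,c\epsilon/M\}$. Let $n$ be the least integer with $n\eta\ge M^4K\log(n+1)+2L+\log(4H/\delta)$. Let $\Pi_1$ contain the empty policy. For $h=1,\dots,H$:
>
> 1. Collect $n$ triples $(x_h,a_h,x_{h+1})$ by following a policy from $U(\Pi_h)$ and then a uniform action.
> 2. Score each $(\varphi,\psi)\in\mathcal F^2$ by the empirical mutual information between $(\varphi(x_h),a_h)$ and $\psi(x_{h+1})$. Among pairs within $\eta$ of the best score, let $(\varphi_h,\psi_{h+1})$ be one whose second member takes the fewest values on the sample.
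> 3. Call $g_\ell=(\varphi_\ell(x_\ell),\psi_\ell(x_\ell))$ the *cell* at level $\ell$, with $g_1$ constant. For each $\ell\le h$, draw $\tilde O(M^5K^2H/\zeta^2)$ fresh level-$\ell$ triples as in step 1. Use their frequencies to estimate the controlled chain $g_1\to\dots\to g_h\to\psi_{h+1}$.
> 4. For each $j\in[M]$, compute a cell-based policy $\pi_j$ that maximizes the estimated probability of $\psi_{h+1}=j$. Let $\Pi_{h+1}=(\pi_j)_{j\in[M]}$.

The induction maintains a coverage property that does not require accurate decoding.

**Claim 4.1.** If $H\kappa\le c\mu_0$, then with probability at least $1-\delta/2$, for every $h$ and $s\in\mathcal S_h$, some $\pi\in\Pi_h$ has $\mathbb P^\pi(s)\ge\mu(s)/2$.

The backward decoder $\psi_h$ mislabels a mass $O(\kappa/\Delta^2)$ of contexts. The forward decoder $\varphi_h$ keeps the mean squared error of the transition model at $O(\kappa)$. By Cauchy–Schwarz, each level then costs $O(\kappa/\Delta)$.

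**Theorem 4.1 (Sample complexity of Algorithm 1).** Let $\mu_0\le1/M$ and $\epsilon\le\sqrt{\mu_0}$, and set $\kappa=c\epsilon\max\{\epsilon,\Delta\}/H$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-policy cover with at most $M$ policies per level. The number of episodes is
$$O\Big(\frac{MKH^2L}{\epsilon\max\{\epsilon,\Delta\}}\Big)+\tilde O\Big(\frac{\mathrm{poly}(M,K,H)}{\epsilon^2}\Big).$$

The proofs are in Appendix C. We have not optimized the second term.

### 4.1 High Accuracy

When $\epsilon$ is small, Algorithm 1 identifies the latent states and gives a rough model of their transitions. The learner can then test each context with the most revealing action. This saves a factor $K$ in the forward error, and hence $\sqrt K$ overall.

> **Algorithm 2.**
>
> 1. Run Algorithm 1 with $\kappa=c\epsilon\Delta/(1+H/\sqrt K)$. Merge the labels that $\psi_h$ did not take on its sample into one that it did.
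> 2. For each label $s$ at level $h$, let $\pi_s\in\Pi_h$ have the highest empirical frequency of $\psi_h=s$. Let $\hat p(\cdot\mid s,a)$ be the empirical law of $\psi_{h+1}$ given $\psi_h=s$, when $\pi_s$ is followed by $a$. Put $\hat D(s,s')=\max_a\mathrm{TV}(\hat p(\cdot\mid s,a),\hat p(\cdot\mid s',a))$.
> 3. For each $h\le H$, run rounds $\tau=1,\dots,n$. Let $P_\tau(\cdot\mid x,a)$ be the Bayesian forecast of $\psi_{h+1}$ from earlier rounds. The prior is uniform over $f\in\mathcal F$ and over tables that assign a distribution on $[M]$ to each pair $(f(x),a)$. Define
> $$E_\tau(s,x)=\max_a\mathrm{TV}\big(\hat p(\cdot\mid s,a),P_\tau(\cdot\mid x,a)\big).$$
> Draw a uniform label $s$, follow $\pi_s$, observe $x$, and play an action that attains $E_\tau(s,x)$.
> 4. Let $\chi_h(x)=\arg\min_s\sum_\tau E_\tau(s,x)^2$. Let $f_h(x)=\psi_h(x)$ if $\hat D(\psi_h(x),\chi_h(x))\le\Delta/\sqrt K$, and $f_h(x)=\chi_h(x)$ otherwise.
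> 5. For each $h$, estimate the chain $f_1\to\dots\to f_h\to\psi_{h+1}$, using $\pi_j$ to sample transitions out of label $j$. For each final label, output an optimal policy of the estimated chain.

Steps 2 and 5 use $\tilde O(\mathrm{poly}(M,K,H,1/\gamma,1/\mu_0)/\epsilon^2)$ fresh episodes.

**Theorem 4.2 (Sample complexity of Algorithm 2).** Let $\epsilon\le\min\{1,\gamma^3\mu_0^4/(MK)\}$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-policy cover with at most $M$ policies per level. The number of episodes is
$$O\Big(\frac{M(\sqrt K H^2+KH)L}{\epsilon\Delta}\Big)+\tilde O\Big(\frac{\mathrm{poly}(M,K,H,1/\gamma,1/\mu_0)}{\epsilon^2}\Big).$$

The proof is in Appendix D.

## A Comparison with Related Results

The closest lower bound is that of Huang and Cheng (2026). They consider rank-$d$ MDPs whose level-dependent kernels lie in a known class $\Theta$. With total reward normalized to one, they obtain the optimal rate $\tilde\Theta(dKH^2\log|\Theta|/\epsilon^2)$. The first row of our table is the analogue for decoder classes. Their instances also make the agent wait for a favorable state and allow one informative gamble per episode, which is the source of our $H^2$. They do not consider separability. Our contribution is the other two rows, together with Theorem 3.2.

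Jedra et al. (2023) and van Vuren et al. (2025) prove sharp bounds for BMDPs with finitely many contexts, in terms of the number of contexts. Foster et al. (2021b) obtain fast rates from gaps between action values, which we do not assume. The crossover from $1/\epsilon^2$ to $1/(\epsilon\Delta)$ parallels classification under a noise margin (Massart and Nédélec, 2006).

Several tools are borrowed. Clustering by mutual information goes back to Brown et al. (1992), and Dhillon et al. (2003) express the information lost as a KL divergence. Pairing forward and backward decoders is due to Misra et al. (2020). The surrogate process below is a weighted state abstraction (Li et al., 2006). The conversion from log loss to Hellinger error in Appendix D follows Foster et al. (2021a).

## B Proofs of the Lower Bounds

**Lemma B.1.** The instances of Section 3.1 have at most $M$ states per level and are $\gamma$-separable. They satisfy Assumption 2.2 in variant II, and in variant I when $\rho\ge4\mu_0$.

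*Proof.* A level has at most $5m+2$ states. A side door is reachable with probability $\mu_0$. Each nonzero type that occurs is reachable with probability at least $\rho/4$ in variant I and $\rho_0/4$ in variant II. Every other state is reachable with probability at least $3/8$.

At least half of the backward vector of *lose* lies on pairs that lead to *lose* surely. So *lose* is at distance at least 1 from every other state. Any other two states have backward vectors with disjoint supports, unless they share a room. The backward vector of type $\beta$ puts mass $1/(2+\theta\beta)$ on the front door. Two types are therefore at distance at least $2\theta/(5/2)^2\ge\gamma$. ∎

The next lemma shows that the learner cannot even shortlist the secret coordinates.

**Lemma B.2.** Draw the secrets independently and uniformly. Let $N\ge C$, $\xi\ge\theta\sqrt{\mu_0r/k}$, and
$$T\le\min\Big\{\frac{cBmr\log N}{\rho\xi^2},\ \frac{N^{1/4}}2\Big\}.$$
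Suppose that after $T$ episodes a learner outputs sets $J_{b,i}\subseteq[N]$ of size at most $\sqrt N$. Then with probability at least $0.6$, we have $j_b\notin J_{b,i_b}$ for at least half of the stages.

*Proof.* Let $n_{b,i}$ count entries to room $i$ of stage $b$ through the side door. Let $n_{b,i,z}$ count stops from group $z$ in that room. Define
$$I_{b,i,z}=\rho\,(32\theta^2n_{b,i}+72\xi^2n_{b,i,z}),\qquad I_b=\sum_{i,z}I_{b,i,z}.$$
An episode contains at most one stop. An attempt to enter by a side door succeeds with probability at most $\mu_0/k$ and otherwise ends in *lose*. So an episode contains at most $2\mu_0/k$ such entries in expectation. Hence
$$\sum_b\mathbb E I_b\le\rho T\,(64\theta^2r\mu_0/k+72\xi^2)\le136\rho\xi^2T.\tag{1}$$

Fix $b$, the other secrets, and the learner's random seed. Halt the learner after the first episode at whose end $I_b>I^*:=mr\log N/1600$, and in that case let it output empty sets. One episode adds less than 1 to each $I_{b,i,z}$. By Markov's inequality, in every run of the modified learner at least 99% of the pairs $(i,z)$ end with
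$$I_{b,i,z}\le\tfrac1{16}\log N+1\le\tfrac18\log N.\tag{2}$$

Let $\mathbb P_0$ be the law of its transcript when stage $b$ has no planted room. This law does not depend on $z_b$, because either $r=1$ or all types at stage $b$ are zero. Under $\mathbb P_0$ we may draw the stage-$b$ vectors $x$ in advance. They form the rows of a $T\times N$ table $X$ with i.i.d. entries.

The secret $(i,z,j)$ has likelihood ratio
$$\ell_{i,z}(X_{\cdot j})=\prod_{\tau\le T}(1+u_\tau\theta X_{\tau j})\,(1+y_\tau\sigma(X_{\tau j}))$$
with respect to $\mathbb P_0$. Here $u_\tau=y_\tau=0$ unless episode $\tau$ visits room $i$ of stage $b$ with tag zero. In that case $u_\tau$ indicates entry by the side door. Also $y_\tau$ equals $2\xi/(\frac12-\xi)$ after a winning stop from group $z$, equals $-2\xi/(\frac12+\xi)$ after a losing one, and is zero otherwise.

The pattern $(u_\tau,y_\tau)_\tau$ depends on the table through the learner's choices. However, it takes at most $6^T\le\exp(N^{1/4})$ values, so we can treat all of them at once.

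Fix a pattern. The variables $X_{\tau j}$, $\sigma(X_{\tau j})$ and their product have mean zero, so the $\tau$-th term of the product has mean one. That term equals one when $X_{\tau j}=0$. Otherwise it differs from one by at most $4\theta u_\tau+6\xi\mathbf 1\{y_\tau\ne0\}$. Thus the product has mean one, and for a pattern arising from a pair that satisfies (2), its second moment is at most $N^{1/8}$.

By Lemma E.1, with $\mathbb P_0$-probability at least $0.99$, every pair satisfying (2) has $\frac1N\sum_{j\notin J_{b,i}}\ell_{i,z}(X_{\cdot j})\ge0.99$. For the modified learner, this gives
$$\mathbb P(j_b\notin J_{b,i_b})=\mathbb E_0\Big[\frac1{mrN}\sum_{i,z}\sum_{j\notin J_{b,i}}\ell_{i,z}(X_{\cdot j})\Big]\ge0.99^3>0.97.$$
The original learner therefore has $j_b\in J_{b,i_b}$ with probability at most $0.03+\mathbb EI_b/I^*$. By (1), these probabilities sum to at most $0.2B$. Markov's inequality completes the proof. ∎

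Say that a set $A$ of vectors $x$ *points to* $j$ if, under the base law, $\Pr(A)\le1/4$ and $\Pr(A\cap\{|x_j|=2\})\ge\rho/4$.

**Lemma B.3.** A set points to at most $8/\rho$ coordinates.

*Proof.* The functions $\mathbf 1\{|x_j|=2\}-\rho/2$ are orthogonal and have squared norm at most $\rho/2$. If $A$ points to $j$, the $j$-th of them has inner product at least $\rho/8$ with $\mathbf 1_A$. By Bessel's inequality, each such $j$ contributes at least $\rho/32$ to $\Pr(A)\le1/4$. ∎

**Lemma B.4.** Assume $B(\rho+\rho_0)\le1/2$. For a policy $\pi$, let $A_{b,i}$ be the set of $x$ on which $\pi$ stops in room $i$ of stage $b$ when the tag is zero. Suppose $A_{b,i_b}$ fails to point to $j_b$ for at least half of the stages. Then the winning probability of $\pi$ is at least $B\rho\xi/44$ below optimal.

*Proof.* Let $V$ be the optimal winning probability from a state. The last root has value $1/2$, and each stage adds between $0$ and $\xi(\rho+\rho_0)/2$. So every root has value in $[\frac12,\frac12+\frac\xi4]$. The shortfall of $\pi$ is the expected sum of the nonnegative gaps $V(s)-\sum_tp(t\mid s,a)V(t)$ along its trajectory.

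A stop is *justified* if it uses group $z_b$ at type $\pm2$. Call an action *bad* if it is an unjustified stop, heads for a side door, or leads surely to *lose*. The first bad action of an episode has gap at least $\xi$. If $\pi$ takes a bad action with probability at least $1/4$, its shortfall is at least $\xi/4$, and we are done. Otherwise it reaches each root with probability at least $1/2$, because justified stops have total probability at most $B(\rho+\rho_0)/2\le1/4$.

Condition on reaching the root of a stage where pointing fails. One of four cases occurs.

- The policy takes a bad action before the room. This has gap at least $\xi$.
- It heads for an unplanted room. The gaps in the tree sum to at least $(1-\rho_0)\cdot\frac\rho2\cdot\frac\xi2$.
- It enters the planted room and $\Pr(A_{b,i_b})>1/4$. It then makes an unjustified stop with probability at least $(1-\rho_0)\rho/2$.
- It enters the planted room and fails to stop at type $\pm2$ with probability at least $(1-\rho_0)\rho/4$. This has gap at least $\xi/2$.

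Since $\rho_0\le1/4$, the stage contributes at least $\rho\xi/11$ in every case. The total is at least $\frac B2\cdot\frac12\cdot\frac{\rho\xi}{11}$. ∎

*Proof of Theorem 3.1.* Take
$$N=\lfloor e^L/m\rfloor,\qquad\xi=\max\{200\epsilon,\ \theta\sqrt{\mu_0r/k}\},\qquad\rho=\frac{50\epsilon}{B\xi}.$$
Then $B\gtrsim H_*$, $\xi\le1/8$, $B\rho\le1/4$ and $B\rho_0\le1/4$. Let $J_{b,i}$ contain every coordinate to which the set $A_{b,i}$ of some output policy points. By Lemma B.3 and the assumption on $L$, it has size at most $8e^{L/3}/\rho\le\sqrt N$.

By Lemma B.4, an $\epsilon$-policy cover has $j_b\in J_{b,i_b}$ for more than half of the stages. The assumption on $L$ also makes the first term of the minimum in Lemma B.2 the smaller one. So whenever the instances satisfy Assumption 2.2,
$$T\gtrsim\frac{B^2mrL}{\epsilon\xi}.$$

If $\epsilon\ge H\mu_0\Delta$, use variant I. Then $\xi\le\max\{200\epsilon,5\Delta\}$, which gives both $\rho\ge4\mu_0$ and the first bound.

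Now let $\epsilon<H\mu_0\Delta$. If $\epsilon\le\Delta/\sqrt K$, use variant II, where $\xi\lesssim\Delta/\sqrt K$. If $\epsilon>\Delta/\sqrt K$, apply the first bound at the coarser accuracy $H\mu_0\Delta\le\Delta<\sqrt K\epsilon$. Both cases give the second bound. ∎

*Proof of Theorem 3.2.* Use variant II with the same $N$, with $\rho=24\epsilon\mu_0$, and with $\xi=\theta\sqrt{\mu_0/k}$. For each room and each pair of labels, form the set of $x$ that receive one of those labels when the tag is zero. Let $J_{b,i}$ contain the coordinates to which these sets point. Its size is at most $8M^2/\rho\le\sqrt N$.

Suppose the decoders are accurate. In a planted room, let $A$ be the set for the labels of types $\pm2$. These types have total mass at most $4\mu_0$, so
$$\Pr(x\notin A,\ |x_{j_b}|=2)\le\tfrac43\cdot4\mu_0\epsilon\le\rho/4.$$
Also $\Pr(A)\le\rho/2+\frac43\epsilon\le1/4$. Thus $A$ points to $j_b$ in every stage. Lemma B.2 gives $T\gtrsim BmL/(\rho\xi^2)$, which is the claim. ∎

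## C Proof of Theorem 4.1 and Claim 4.1

We argue by induction, using facts (F1)–(F4) from Appendix E. Assume Claim 4.1 holds up to level $h$. For a state on a level $\ell\le h$, let $\nu(s)$ be its probability under $U(\Pi_\ell)$, and put $\omega(s)=2M\nu(s)\ge\mu(s)$.

### C.1 One transition

Here $s\in\mathcal S_h$ and $t\in\mathcal S_{h+1}$. Let $\Phi(i\mid s)$ be the probability that $\varphi_h$ gives label $i$ to a context of $s$. Define $\Psi(j\mid t)$ likewise for $\psi_{h+1}$. A label is *seen* if $\psi_{h+1}$ takes it on the sample.

**Lemma C.1.** With probability at least $1-\delta/(4H)$, at most $|\mathcal S_{h+1}|$ labels are seen, and there are stochastic kernels $Q$ and $R$, with $Q$ supported on seen labels, such that
$$\sum_{s,i,a}\omega(s)\Phi(i\mid s)\sum_{t,j}\Big(\sqrt{p(t\mid s,a)\Psi(j\mid t)}-\sqrt{Q(j\mid i,a)R(t\mid j)}\Big)^2\le\kappa.\tag{3}$$

*Proof.* For a fixed pair of decoders, let $P$ be the law of $(s,i,a,t,j)$ and let $\hat P$ be its empirical law. By (F2) and a union bound, $\mathrm{KL}(\hat P\|P)\le\eta$ for all pairs. Write $\hat I$ for mutual information under $\hat P$, and put $J=\hat I(s,i,a;t,j)$.

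The true law factors as $P(s,i,a)P(t\mid s,a)P(j\mid t)$. Among laws of this form, the KL divergence from $\hat P$ is minimized by the empirical factors. The minimum equals $J-\hat I(s,a;t)$. Hence every pair satisfies
$$\hat I(i,a;j)\le J\le\hat I(s,a;t)+\eta .$$
The true decoders score $\hat I(s,a;t)$, so they are eligible in step 2. This proves the bound on seen labels.

The chosen pair scores at least $\hat I(s,a;t)-\eta$. Take $Q=\hat P(j\mid i,a)$ and $R=\hat P(t\mid j)$, filling undefined rows arbitrarily subject to the support condition. Then
$$\mathrm{KL}\big(\hat P\,\|\,\hat P(s,i,a)QR\big)=J-\hat I(i,a;j)\le2\eta.$$
Pass from $P$ to $\hat P$, then to $\hat P(s,i,a)QR$, then to $P(s,i,a)QR$. The total Hellinger distance is at most $(2+\sqrt2)\sqrt\eta\le\sqrt{12\eta}$. Since $P(s,i,a)=\omega(s)\Phi(i\mid s)/(2MK)$, this gives (3). ∎

Define the vector $v_t=\big(\sqrt{\omega(s)p(t\mid s,a)}\big)_{s,a}$. Let $d(t,t')=\min_\lambda\|v_t-\lambda v_{t'}\|_2$, attained at $\lambda(t,t')\ge0$. Call a law $u$ on $\mathcal S_h\times\mathcal A$ *admissible* if $u(s,a)\le4\omega(s)$. Write $P_u(t)$ and $P_u(\psi=j)$ for the resulting probabilities of the next state and its label. By the triangle inequality in $L^2(u)$,
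$$\big|\sqrt{P_u(t)}-\lambda(t,t')\sqrt{P_u(t')}\big|\le2d(t,t')\quad\text{for admissible }u.\tag{4}$$

**Lemma C.2.** Given (3), the following hold.

(a) If $t\ne t'$, then $d(t,t')^2\ge\mu(t)\Delta^2/4$.

(b) There is a map $\alpha:[M]\to\mathcal S_{h+1}$ with $\sum_{t,j}\Psi(j\mid t)\,d(t,\alpha(j))^2\le4\kappa$. Its values on unseen labels may be chosen freely.

(c) There are numbers $e_j$ with $\sum_je_j^2\le16\kappa$ such that, for all $t$ and admissible $u$,
$$\big|\sqrt{\Psi(j\mid t)P_u(t)}-\sqrt{R(t\mid j)P_u(\psi=j)}\big|\le e_j.$$

(d) There are numbers $c_j\ge\Psi(j\mid\alpha(j))$ and $e'_j$ with $\sum_je'_j\le96\kappa/\Delta$ such that
$$|P_u(\psi=j)-c_jP_u(\alpha(j))|\le e'_j$$
for every admissible $u$ that satisfies $P_u(t)\le4\mu(t)$ for all $t$.

*Proof.* (a) Let $Z=\sum_{s,a}p(t\mid s,a)\ge\mu(t)$. Since $\omega\ge\mu_0$, (F1) gives
$$d(t,t')^2\ge\mu_0Z\Big(1-\big\langle\sqrt{\mathbf b(t)},\sqrt{\mathbf b(t')}\big\rangle^2\Big)\ge\mu_0\,\mu(t)\,\gamma^2/4.$$

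(b) Let $\bar Q(j\mid s,a)=\sum_i\Phi(i\mid s)Q(j\mid i,a)$ and $w_j=\big(\sqrt{\omega(s)\bar Q(j\mid s,a)}\big)_{s,a}$. Put $r_{tj}=\|\sqrt{\Psi(j\mid t)}\,v_t-\sqrt{R(t\mid j)}\,w_j\|_2$. By convexity, (3) gives $\sum_{t,j}r_{tj}^2\le\kappa$.

If $w_j\ne0$, let $\alpha(j)$ be the state whose vector makes the smallest angle with $w_j$. All angles lie in $[0,\pi/2]$, so $\sin\angle(v_t,v_{\alpha(j)})\le2\sin\angle(v_t,w_j)$. Hence $\Psi(j\mid t)d(t,\alpha(j))^2\le4r_{tj}^2$. If $w_j=0$, as it is for unseen labels, this inequality holds for any $\alpha(j)$.

(c) Let $Q_u(j)=\sum_{s,a}u(s,a)\bar Q(j\mid s,a)$ and $r_j^2=\sum_tr_{tj}^2$. As in (4),
$$\big|\sqrt{\Psi(j\mid t)P_u(t)}-\sqrt{R(t\mid j)Q_u(j)}\big|\le2r_{tj}.$$
Taking Euclidean norms over $t$ gives $|\sqrt{P_u(\psi=j)}-\sqrt{Q_u(j)}|\le2r_j$. So $e_j=4r_j$ works.

(d) Fix $t\ne\alpha(j)$, and abbreviate $d=d(t,\alpha(j))$ and $\lambda=\lambda(t,\alpha(j))$. By (4), part (a), and $\Delta\le2$,
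$$|P_u(t)-\lambda^2P_u(\alpha(j))|\le2d\,\big(4\sqrt{\mu(t)}+2d\big)\le24d^2/\Delta.$$
Multiply by $\Psi(j\mid t)$ and sum over $t$. Take $c_j=\sum_t\Psi(j\mid t)\lambda(t,\alpha(j))^2$ and apply (b). ∎

### C.2 The surrogate process

On a level $\ell\le h$, let $G(g\mid s)$ be the law of the cell of a context of $s$. Put $\omega(g)=\sum_s\omega(s)G(g\mid s)$, and ignore cells of weight zero.

The *surrogate* differs from the BMDP in one respect. After the agent acts in cell $g$, the latent state is redrawn with probabilities $\omega(s)G(g\mid s)/\omega(g)$, and the transition starts from the redrawn state. Write $\bar p(\cdot\mid g,a)$ for the resulting kernel and $\bar{\mathbb P}^\pi$ for probabilities in the surrogate. The future depends on the past only through $(g,a)$. So in the surrogate, cell-based policies are optimal for reaching any state or label.

**Lemma C.3.** Let $D(s,g)=\max_a\mathrm{Hel}(p(\cdot\mid s,a),\bar p(\cdot\mid g,a))$. On each level $\ell\le h$,
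$$\sum_{s,g}\omega(s)G(g\mid s)D(s,g)^2\le4\kappa.\tag{5}$$
If $\mu_0\le1/M$, then also
$$\sum_{s,g}\mu(s)G(g\mid s)\max_a\mathrm{TV}\big(p(\cdot\mid s,a),\bar p(\cdot\mid g,a)\big)\lesssim\kappa/\Delta.\tag{6}$$

*Proof.* Both sums vanish on level 1, so let $\ell\ge2$. For a cell $g$ with forward label $i$, put $\tilde p(t\mid g,a)=\sum_jQ(j\mid i,a)R(t\mid j)$. Marginalizing (3) at level $\ell$ gives
$$\sum_{s,g,a}\omega(s)G(g\mid s)\,\mathrm{Hel}^2\big(p(\cdot\mid s,a),\tilde p(\cdot\mid g,a)\big)\le\kappa.$$
By convexity, the same holds with $\bar p(\cdot\mid g,a)$ in place of $p(\cdot\mid s,a)$. The triangle inequality gives (5).

For (6), apply Lemma C.2 to the transition into level $\ell$. Let $\alpha=\alpha(g)$ be the state assigned to the backward label of $g$. By the definition of $\bar p$,
$$\sum_s\nu(s)G(g\mid s)\big(p(\cdot\mid s,a)-\bar p(\cdot\mid g,a)\big)=0.$$
This lets us bound the term $s=\alpha$ by the others. The left side of (6) is thus at most
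$$\sum_g\sum_{s\ne\alpha}G(g\mid s)\,W(s,g)\,D(s,g),\qquad W(s,g)=\mu(s)+\frac{\mu(\alpha)\nu(s)}{\nu(\alpha)}.$$

We bound $W$ in two ways. First, $W\le2\omega(s)$, so (5) gives $\sum GWD^2\le8\kappa$.

Second, write $d=d(s,\alpha)$ and $\lambda=\lambda(s,\alpha)$. Apply (4) to $U(\Pi_\ell)$ and to the best policy for reaching $\alpha$. This gives $\sqrt{\nu(s)}\le\lambda\sqrt{\nu(\alpha)}+2d$ and $\lambda\sqrt{\mu(\alpha)}\le\sqrt{\mu(s)}+2d$. Therefore
$$\sqrt{\mu(\alpha)\nu(s)/\nu(\alpha)}\le\sqrt{\mu(s)}+2d+2d\sqrt{2M}.$$
Since $\sqrt{\mu(s)}\le2d/\Delta$ and $\sqrt M\le2/\Delta$, we get $W\lesssim d^2/\Delta^2$. Lemma C.2(b) then gives $\sum GW\lesssim\kappa/\Delta^2$. Cauchy–Schwarz combines the two bounds into (6). ∎

### C.3 Completing the induction

By (5) and (F3), every policy and every state $t$ up to level $h+1$ satisfy
$$\big|\sqrt{\mathbb P^\pi(t)}-\sqrt{\bar{\mathbb P}^\pi(t)}\big|\le\sqrt{28H\kappa}\le\sqrt{\mu_0}.\tag{7}$$
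So $\bar{\mathbb P}^\pi(t)\le4\mu(t)$ and $\bar{\mathbb P}^\pi(g)\le4\omega(g)$. The law of the redrawn state and the action on level $h$ is therefore admissible. Parts (c) and (d) of Lemma C.2 apply to it.

Under a cell-based policy, the surrogate's cells form a Markov chain. Its kernel is exactly the conditional law estimated in step 3. Its probability of each pair $(g,a)$ is at most $8MK$ times the sampling probability. The decoders are fixed before these samples are drawn. By (F1)–(F3), with probability at least $1-\delta/(4H)$, the estimated law $\hat{\mathbb P}^\pi$ satisfies
$$\mathrm{Hel}(\bar{\mathbb P}^\pi,\hat{\mathbb P}^\pi)\le\zeta\quad\text{on }(g_1,\dots,g_h,\psi_{h+1}),\text{ for all cell-based }\pi.\tag{8}$$

*Proof of Claim 4.1.* Fix $t\in\mathcal S_{h+1}$. We have $\sum_j(e_j+\zeta)^2\le34\kappa$ and $\sum_j\Psi(j\mid t)=1$. So some $j$ with $\Psi(j\mid t)>0$ satisfies $(e_j+\zeta)^2\le34\kappa\Psi(j\mid t)$.

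By Lemma C.2(c) and (8), $\sqrt{\bar{\mathbb P}^\pi(t)}$ is within $\sqrt{34\kappa}$ of a fixed nonnegative multiple of $\sqrt{\hat{\mathbb P}^\pi(\psi=j)}$, uniformly over cell-based policies. The policy $\pi_j$ maximizes the latter quantity. Applying (7) twice yields
$$\sqrt{\mathbb P^{\pi_j}(t)}\ge\sqrt{\mu(t)}-C\sqrt{H\kappa}.\tag{9}$$
For $H\kappa\le c\mu_0$, this proves the claim on level $h+1$. The failure probabilities sum to at most $\delta/2$. ∎

*Proof of Theorem 4.1.* We have $H\kappa\le2c\mu_0$, so Claim 4.1 applies. By (9), the shortfall at $t$ is $O(\sqrt{\mu(t)H\kappa})$. If $\epsilon\ge\Delta$, this is at most $\epsilon$. For $\epsilon<\Delta$, we show that the shortfall is $O(H\kappa/\Delta+M\zeta)$, which is again at most $\epsilon$.

Suppose first that $\sum_{j:\alpha(j)\ne t}\Psi(j\mid t)\ge1/2$. Parts (a) and (b) of Lemma C.2 give $\mu(t)\le32\kappa/\Delta^2$, and (9) suffices.

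Otherwise $\sum_{j:\alpha(j)=t}c_j\ge1/2$. By Lemma C.2(d) and (8), one of these labels satisfies
$$\big|\hat{\mathbb P}^\pi(\psi=j)/c_j-\bar{\mathbb P}^\pi(t)\big|\le192\kappa/\Delta+2M\zeta$$
for all cell-based $\pi$. By (6) and (F3), $|\mathbb P^\pi(t)-\bar{\mathbb P}^\pi(t)|\lesssim H\kappa/\Delta$ for all $\pi$. So $\pi_j$ has the required shortfall.

Finally, $n=O(MKL/\kappa)+\tilde O(M^5K^2/\kappa)$ and $\kappa\ge c\epsilon^2/H$. Summing over levels gives the stated number of episodes. ∎

## D Proof of Theorem 4.2

Put $b=C\kappa/(\gamma\mu_0)^2$ and $\vartheta=\Delta/\sqrt K$. The assumption on $\epsilon$ ensures that Claim 4.1 applies, that $b$ is below any fixed constant, and that
$$Mb^2\le\kappa/K,\qquad b\le\vartheta.$$
For a function $Y(s,x)$ on a given level, write $\langle Y\rangle=\sum_s\mu(s)\,\mathbb E_{x\sim q(\cdot\mid s)}Y(s,x)$.

**Labels are states.** Suppose a state $t$ were not the image under $\alpha$ of any seen label. We could choose $\alpha\ne t$ on the unseen labels too. Parts (a) and (b) of Lemma C.2 would then give $\mu_0\Delta^2\le16\kappa$, which is false. So by Lemma C.1, $\alpha$ is a bijection from seen labels to states. We extend it according to the merge in step 1 and identify labels with states. Then
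$$\langle\mathbf 1\{\psi_h(x)\ne s\}\rangle\le16\kappa/\Delta^2.\tag{10}$$

The right side of (10) is a small multiple of $b\mu_0$. Let $y(\cdot\mid s,a)$ be the law of $\psi_{h+1}$ after action $a$ in state $s$. By (10) and Hoeffding's inequality, with probability at least $1-\delta/8$, step 2 gives $\mathbb P^{\pi_s}(s)\ge\mu(s)/3$ for all $s$. On the same event, each $\hat p(\cdot\mid s,a)$ is within total variation $b$ of both $p(\cdot\mid s,a)$ and $y(\cdot\mid s,a)$.

**The forward decoder.** By (F4), the total log loss of the forecasts in step 3 exceeds that of $y$ by at most $L+M^2K\log(n+1)$. Let $h_\tau$ be the expected squared Hellinger distance between $y$ and $P_\tau$ in round $\tau$, given the earlier rounds. Evaluated at the observed outcomes, the product
$$\prod_\tau\frac{\sqrt{P_\tau/y}}{1-h_\tau/2}$$
is a nonnegative martingale with mean one. Markov's inequality gives $\sum_\tau h_\tau\le2n\eta$ with probability at least $1-\delta/(4H)$.

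In each round, the drawn label and the latent state both equal $s$ with probability at least $\mu(s)/(3M)$. On that event, $E_\tau(s,x)$ is at most $b$ plus the Hellinger error at the action played. Hence $\langle E_\tau^2\rangle\le2Mb^2+6Mh_\tau$.

The triangle inequality and the definition of $\chi_h$ give $\hat D(s,\chi_h(x))^2\le\frac4n\sum_\tau E_\tau(s,x)^2$. Therefore
$$\langle\hat D(s,\chi_h(x))^2\rangle\lesssim Mb^2+M\eta\lesssim\kappa/K.\tag{11}$$

**Combining the decoders.** Abbreviate $D=\hat D(s,\chi_h(x))$. If $\psi_h(x)=s$, then $f_h(x)=s$ unless $D>\vartheta$, so $\hat D(s,f_h(x))\le D^2/\vartheta$. If $\psi_h(x)\ne s$, then $\hat D(s,f_h(x))\le D+\vartheta\le D^2/\vartheta+2\vartheta$.

Let $D^*$ be defined as $\hat D$ is, with $p$ in place of $\hat p$. Then $D^*(s,s')\le\hat D(s,s')+2b\mathbf 1\{s\ne s'\}$. So (10) and (11) give
$$\langle\mathbf 1\{f_h(x)\ne s\}\rangle\lesssim\frac\kappa{\Delta^2},\qquad\langle D^*(s,f_h(x))\rangle\lesssim\frac\kappa{\sqrt K\Delta}.\tag{12}$$

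**Planning.** Define a surrogate as in Appendix C.2, with the labels of $f_h$ as cells. In cell $j$, redraw the state from its conditional law under $\pi_j$ given $f_h=j$. Let $\Gamma(j\mid s)$ be the law of $f_h$ on contexts of $s$.

The first bound in (12) gives $\sum_s\mu(s)\Gamma(j\mid s)\le2\mu(j)$ and $\mathbb P^{\pi_j}(f_h=j)\ge\mu(j)/4$. It follows that
$$\max_a\mathrm{TV}\big(p(\cdot\mid j,a),\bar p(\cdot\mid j,a)\big)\le\frac4{\mu(j)}\sum_s\mu(s)\Gamma(j\mid s)D^*(s,j).$$
Under any policy, the expected total variation between the true and surrogate transitions on a level is thus at most $9\langle D^*(s,f_h(x))\rangle$. By (12) and (F3), the two trajectory laws differ by $O(H\kappa/(\sqrt K\Delta))$.

With probability at least $1-\delta/8$, step 5 estimates each row of the surrogate's label chain within $c\epsilon/H$. Its policy for $t$ then maximizes $\mathbb P^\pi(\psi_{h+1}=t)$, over all policies, up to $O(H\kappa/(\sqrt K\Delta)+c\epsilon)$.

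Sum Lemma C.2(d) over the labels merged into $t$. This shows that $\mathbb P^\pi(\psi_{h+1}=t)$ is uniformly within $96\kappa/\Delta$ of a fixed multiple of $\mathbb P^\pi(t)$. By (10), the multiple is at least $1/2$. The shortfall at $t$ is therefore
$$O\Big(\frac\kappa\Delta\Big(1+\frac H{\sqrt K}\Big)+c\epsilon\Big)\le\epsilon.$$
Only $2Hn$ of the episodes are in batches whose size depends on $L$. Substituting $\kappa$ gives the theorem. ∎

## E Technical Lemmas

**Lemma E.1.** Let $X_1,\dots,X_N$ be i.i.d., with $N\ge C$. Let $\mathcal L$ be a family of at most $\exp(N^{1/4})$ nonnegative functions with $\mathbb E\ell(X_1)=1$ and $\mathbb E\ell(X_1)^2\le N^{1/8}$. With probability at least $0.99$,
$$\frac1N\sum_{j\notin J}\ell(X_j)\ge0.99\quad\text{for all }\ell\in\mathcal L\text{ and all }J\subseteq[N]\text{ with }|J|\le\sqrt N.$$

*Proof.* The truncation $\min\{\ell,N^{1/4}\}$ is at least $\ell-\ell^2/N^{1/4}$, so its mean is at least $1-N^{-1/8}$. By Hoeffding's inequality, its empirical mean falls short of this by $N^{-1/16}$ with probability at most $\exp(-2N^{3/8})$. Take a union bound over $\mathcal L$. Removing $\sqrt N$ truncated terms lowers the average by at most $N^{-1/4}$. ∎

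We also use the following known facts.

**(F1)** We have $\mathrm{TV}\le\mathrm{Hel}$, $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{TV}(P,Q)^2\le1-\langle\sqrt P,\sqrt Q\rangle^2$. The function $(\sqrt x-\sqrt y)^2$ is jointly convex, so marginalization does not increase $\mathrm{Hel}$. For joint laws, the triangle inequality gives $\mathbb E_{x\sim P}\,\mathrm{Hel}^2(P(\cdot\mid x),Q(\cdot\mid x))\le4\,\mathrm{Hel}^2(P,Q)$.

**(F2)** (Cover and Thomas, 2006, Theorem 11.2.1.) Let $\hat P$ be the empirical law of $n$ independent draws from a distribution $P$ on $D$ points. Then $\Pr(\mathrm{KL}(\hat P\|P)>\eta)\le(n+1)^De^{-n\eta}$.

**(F3)** (Foster et al., 2024, Lemma D.2, building on Jayram, 2009.) Let $P$ and $Q$ be laws of a sequence, with conditional laws $P_i$ and $Q_i$ for the $i$-th term given the earlier ones. Then $\mathrm{Hel}^2(P,Q)\le7\,\mathbb E_P\sum_i\mathrm{Hel}^2(P_i,Q_i)$. By coupling, also $\mathrm{TV}(P,Q)\le\mathbb E_P\sum_i\mathrm{TV}(P_i,Q_i)$.

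**(F4)** (Laplace's rule.) The uniform mixture of i.i.d. laws on $[M]$ gives each sequence of length at most $n$ at least $(n+1)^{-M}$ times its probability under any i.i.d. law.
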